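# Provably Efficient Model-Free Learning for Adversarial Restless Bandits under a Hard Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

In an episodic restless multi-armed bandit (RMAB), $N$ Markov arms with $S$ states each compete for $B$ activations in each of $H$ steps. Xiong and Li (2024) introduced the version with unknown transitions, adversarial rewards and bandit feedback. They estimate the transitions and solve a convex program in every episode. We ask whether either is needed, and show that neither is. In our algorithm, each arm overwrites a table entry with its latest sample, the arms are served in random order, and the bottleneck step of one episode carries a price in the next. The algorithm never exceeds the budget and uses $O(N)$ operations per step. Over $T$ episodes, its expected regret against the Whittle relaxation, and hence against the optimal policy, is

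$$O\Big(H^{7/2}\sqrt{BNST\ln(2N/B)}+HT\sqrt{B\ln(2H)}\Big).$$

For this benchmark, the first term is optimal in $B,N,S,T$ up to the logarithm, and the second is optimal up to a constant. The second term disappears if the benchmark's budget is lowered by $\sqrt{B\ln T}\le B/2$.

## 1 Introduction

An RMAB (Whittle, 1988) describes a population of Markov decision processes (MDPs) that share a scarce resource, such as patients sharing a health worker or users sharing a channel. The resource limit is hard. It must hold at every step, and unused activations cannot be saved.

Xiong and Li (2024) let the rewards change arbitrarily between episodes, and called the resulting problem `ARMAB`. Their algorithm `UCMD-ARMAB` has one unusual component. Its reward estimator uses only the latest episode, treats unvisited pairs optimistically, and never divides by a visiting probability. It therefore needs no transition model. The rest of the algorithm does need one: it predicts the demand for activations through confidence sets and a convex program with $\Theta(NS^2H)$ variables. This suggests a question.

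> *Can the whole learner be as simple as that estimator? Can arms that remember only their latest samples learn to share a hard budget, when nobody can predict their demand?*

There are two obstacles. Enforcing the budget makes each arm's data depend on $N-1$ other arms that are also learning. Moreover, the usual slowly updated Lagrange multiplier controls only the demand averaged over episodes, which says little about the congestion within each one.

We answer the question positively with an algorithm named `FQ-ARMAB`. First, each arm keeps a table of *fading* Q-values (Section 4.1). Second, it requests activations by exponential weights on this table (Section 4.2). Third, a random-order rule enforces the budget. Under this rule an arm's chance of being served drifts no faster than the policy of a single arm, however many arms there are (Section 4.3). Finally, a price that lasts one episode pays for the congestion of the previous one (Section 4.4).

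We need no indexability, mixing or non-degeneracy assumption. For fixed $H$ and $B/N$, the regret per arm and episode is $O(\sqrt{S/T}+1/\sqrt N)$. We know of no earlier model-free learner with such a guarantee for general arms, even with fixed rewards. The $\tilde O(\sqrt T)$ bound stated for `UCMD-ARMAB` does not supersede ours, because that algorithm can lose a third of the optimal reward at every budget (Proposition 3.1).

**Table 1.** Guarantees under a hard budget, omitting logarithms and powers of $H$.

| Work | Rewards | Transition model | Guarantee |
|---|---|---|---|
| Brown and Smith (2020) | fixed | given | gap $\sqrt N$ per episode |
| Avrachenkov and Borkar (2022) | fixed | none | convergence of indices |
| Levy et al. (2026), run on the joint MDP | adversarial | none | $\sqrt T$ times a factor exponential in $N$ |
| Xiong and Li (2024) | adversarial | estimated | regret can be $\Omega(BT)$ |
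| **This work** | **adversarial** | **none** | $\sqrt{BNST}+\sqrt B\,T$ |

**Notations.** We write $[N]=\{1,\dots,N\}$, $x_+=\max\{x,0\}$ and $L=\ln(2eN/B)$.

## 2 Related Work

**Adversarial MDP.** Jin et al. (2020) obtained $\sqrt T$ regret with unknown transitions and bandit feedback. Kulkarni et al. (2026) obtained the optimal dependence on $S$, and Li and Tsuchiya (2026) and Zhang (2026) the minimax rate. Closest to us is the model-free method of Levy et al. (2026), which averages returns over blocks and pays for policy drift with a discount. It has a smaller power of $H$ than ours, but treats a single unconstrained MDP. Algorithms for constrained MDPs, such as that of Qiu et al. (2020), control only expected consumption.

**RMAB.** With a known model, policies derived from the relaxation are asymptotically optimal (Hu and Frazier, 2017), with gap $O(\sqrt N)$ (Brown and Smith, 2020). Learning guarantees for fixed rewards typically use an estimated or sampled model (Jung and Tewari, 2019; Xiong et al., 2021). Q-learning of Whittle indices has convergence guarantees (Avrachenkov and Borkar, 2022; Xiong and Li, 2023), which do not bound regret against the optimal policy.

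**Borrowed ideas.** Our table update is Expected Sarsa (van Seijen et al., 2009) with step size one. Neu and Valko (2014) carry a loss forward while it cannot be observed, and Sutton (1990) gives a bonus that grows with the time since a visit. Our regret decomposition extends the value-difference identity of Cai et al. (2020) and Shani et al. (2020). Random service order is standard in contention resolution (Adamczyk and Włodarczyk, 2018), and pricing realized overload appears in Gibbens and Kelly (1999). The main new steps are Lemmas 4.1 and 5.7, which let these ideas work together while all arms learn.

## 3 Model and Problem Formulation

### 3.1 Adversarial RMAB

Arm $n\in[N]$ has $S$ states, actions $\{0,1\}$, a kernel $P_n$ and an initial distribution $\nu_n$. A fixed initial state is a special case. The arms start independently in each episode and move independently given their actions. At each step $h\in[H]$, at most $B\in[N]$ arms may be active, that is, take action $1$.

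In episode $t$, an active arm in state $s$ earns $r_n^t(s)\in[0,1]$, and a passive arm earns nothing. The sequence $r^1,\dots,r^T$ is arbitrary and fixed in advance. Let $\mathrm{OPT}_T$ be the largest expected total reward of one feasible policy used in all episodes.

Let $\mathcal M$ be the set of occupancy measures. These are the arrays $\mu\ge0$ with

$$\sum_a\mu_n(s,a;1)=\nu_n(s),\qquad \sum_a\mu_n(s',a;h+1)=\sum_{s,a}\mu_n(s,a;h)P_n(s'|s,a). \tag{1}$$

Write $y_h(\mu)=\sum_{n,s}\mu_n(s,1;h)$ for the load at step $h$, and $\langle\mu,r\rangle=\sum_{n,h,s}\mu_n(s,1;h)r_n(s)$ for the reward. The Whittle relaxation with budget $b$ is

$$\mathrm{LP}_T(b)=\max\Big\{\sum_{t}\langle\mu,r^t\rangle:\ \mu\in\mathcal M,\ y_h(\mu)\le b\ \text{ for all }h\Big\}.$$

The marginals of a feasible policy satisfy (1), so $\mathrm{OPT}_T\le \mathrm{LP}_T(B)\le HBT$. Mixing with the all-passive measure gives

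$$\mathrm{LP}_T(B)-\mathrm{LP}_T(B-d)\le HdT\qquad(0\le d\le B). \tag{2}$$

### 3.2 Online Setting and Learning Regret

The learner knows $N,S,H,B,T$. It observes the states, and the rewards of active arms only. Let $\mathcal F_t$ be the history before episode $t$, and let $R_t$ be the learner's expected reward in that episode given $\mathcal F_t$. We study

$$\Delta(T)=\mathrm{OPT}_T-\mathbb E\sum_tR_t,\qquad \Delta_b(T)=\mathrm{LP}_T(b)-\mathbb E\sum_tR_t .$$

The first is the expectation of the regret defined by Xiong and Li (2024), and $\Delta(T)\le\Delta_B(T)$. Their Theorem 5.1 does not hold as stated.

**Proposition 3.1.** *For every $B$ there is an instance with $N=2B$, $S=H=1$, constant rewards and $\mathrm{OPT}_T=BT/2$ on which `UCMD-ARMAB`, with any step size, has $\Delta(T)\ge BT/6-o(T)$.*

**Remark 3.2.** By a standard reduction, no polynomial-time learner has $\Delta(T)\le\mathrm{poly}(N,S,H)\sqrt T$ on all instances unless $\mathsf{NP}=\mathsf{RP}$. Given a graph, take $B=1$, one arm per vertex and one step per edge. Each arm carries a clock and dies unless it is activated at all its edges. It then pays $1$ at a private later step. Each episode earns the size of an independent set, so such a learner would find a maximum one within polynomially many episodes.

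## 4 A Model-Free Algorithm for `ARMAB`

We call $c=(n,h,s,a)$ a *cell*, and write $Q(c)$ for $Q_{n,h}(s,a)$ and $\mu(c)$ for $\mu_n(s,a;h)$. The parameters are

$$\Lambda=48H,\qquad U=49H^2,\qquad \kappa=\frac12\sqrt{\frac{HBL}{NST}},\qquad \eta=\frac{\kappa}{HU},\qquad \gamma=2\kappa .$$

---
**Algorithm 1: `FQ-ARMAB`.** Set $Q^1\equiv0$ and $\lambda^1\equiv0$. For $t=1,\dots,T$:

1. Draw independent uniform *tickets* $u_1,\dots,u_N\in[0,1]$. Declare all arms *live*.
2. For $h=1,\dots,H$:
   - Each live arm draws $a\sim\pi^t_{n,h}(\cdot|s)$ from (4). Drawing $a=1$ is a *request*.
   - If there are at least $B$ requests, a *cut* occurs. Every live arm whose ticket exceeds the $B$-th smallest ticket of a requester then *retires* for the rest of the episode.
   - The remaining live arms play their draws. Retired arms are passive.
   - Each live arm that moves from $s$ to $s'$ under $a$ records the *target* $\ell^t_{n,h}(s,a)+V^t_{n,h+1}(s')$ for the cell $(n,h,s,a)$.
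3. For every cell $c$, let $Q^{t+1}(c)$ be $e^{-\gamma}$ times its target if one was recorded, and $e^{-\gamma}Q^t(c)$ otherwise.
4. Set $\lambda^{t+1}_h=\Lambda$ if $h$ was the last step with a cut, and $\lambda^{t+1}_h=0$ otherwise.
---

### 4.1 Fading Value Estimators

The tables estimate the cost-to-go for the priced cost

$$\ell^t_{n,h}(s,a)=1-a\,r_n^t(s)+a\lambda_h^t\in[0,1+\Lambda]. \tag{3}$$

By induction, $0\le Q^t_{n,h}\le(H-h+1)(1+\Lambda)\le U$, and the targets obey the same bounds. An entry that is not refreshed drifts toward the most optimistic value, zero. The estimator of Xiong and Li makes this move in one episode, whereas ours takes about $1/\gamma$ episodes.

### 4.2 Request Policies

Let $\pi^0(1)=1-\pi^0(0)=B/(2N)$ and $V^t_{n,H+1}=0$, and define

$$\pi^t_{n,h}(a|s)\propto\pi^0(a)\exp\Big(-\eta\sum_{k\le t}Q^k_{n,h}(s,a)\Big),\qquad V^t_{n,h}(s)=\sum_a\pi^t_{n,h}(a|s)Q^t_{n,h}(s,a). \tag{4}$$

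Between two writes, an entry is a geometric sequence. Its value and running sum can therefore be computed on demand from three stored numbers. With linear-time selection for the cut, the algorithm stores $O(NSH)$ numbers and uses $O(N)$ arithmetic operations per step.

### 4.3 Serving Requests in Random Order

At most $B$ arms are active at any step. Let $\mu^t\in\mathcal M$ be the occupancy measure that $\pi^t$ would have if every request were granted. Let $\rho^t_{n,h}$ be the probability, given $\mathcal F_t$, that arm $n$ is still live when step $h$ is played. It is positive because the smallest ticket never retires. The learner knows neither $\mu^t$ nor $\rho^t$.

Define the Bellman residual

$$\delta^t(c)=\ell^t(c)+\sum_{s'}P_n(s'|s,a)V^t_{n,h+1}(s')-Q^t(c).$$

**Lemma 4.1.** *For every cell $c=(n,h,s,a)$ and every $t$,*

$$\mathbb E\big[e^\gamma Q^{t+1}(c)-Q^t(c)\,\big|\,\mathcal F_t\big]=\rho^t_{n,h}\,\mu^t(c)\,\delta^t(c). \tag{5}$$

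*Moreover, on every sample path, each of $\mu^t(c)$ and $\rho^t_{n,h}$ changes from $t$ to $t+1$ by a factor in $[e^{-\kappa},e^{\kappa}]$.*

Multiplying likelihood ratios over the arms would give only $e^{\pm N\kappa}$ for $\rho^t_{n,h}$. The random order removes the factor $N$, because a simultaneous change in all other arms can be offset by rescaling one ticket.

### 4.4 Pricing the Bottleneck

The last cut determines which arms stay live to the end, so we regard its step as the bottleneck. Only that step is priced, and only for the next episode. Apart from its own retirement, this one number per episode is all that an arm learns about the others.

## 5 Analysis

### 5.1 Main Results

**Theorem 5.1.** *On every instance, and simultaneously for all $d\in[0,B/2]$, `FQ-ARMAB` satisfies*

$$\Delta_{B-d}(T)\le 200\,H^{7/2}\sqrt{BNSTL}+200\,H^2\sqrt B\,e^{-d^2/(2B)}\,T .$$

**Corollary 5.2.** *`FQ-ARMAB` satisfies*

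$$\Delta(T)\le\Delta_B(T)\le200\,H^{7/2}\sqrt{BNSTL}+HT\sqrt B\,\big(200+3\sqrt{\ln H}\big).$$

*If $B\ge4\ln T$, then also $\Delta_{B-\sqrt{B\ln T}}(T)\le400\,H^{7/2}\sqrt{BNSTL}$.*

The first term is the cost of learning. The second is the cost of obeying a budget that the benchmark obeys only on average. Both are necessary, even for learners that build models and have unlimited computation.

**Theorem 5.3.** *For every learner that obeys the budget, the following hold.*

*(a) If $S\ge4$, $H\ge2$ and $T\ge NS/B$, some instance has $\Delta_b(T)\ge H\sqrt{BNST}/150$ for all $b\ge B/2$.*

*(b) If $S\ge3$, $N\ge2B$, $\min\{B,H\}\ge100$ and $\ln H\le B$, some instance has $\Delta_B(T)\ge HT\sqrt{B\ln H}/128$.*

The upper bounds hold in expectation and are informative when $B$ is large compared with $\ln(2H)$. We have not optimized the constants, and we leave open the right power of $H$ in the learning term. Part (b) concerns the relaxation and does not bound $\Delta(T)$ from below.

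### 5.2 Proof Sketch

Complete proofs are in Appendix B. Fix $d$ and put $b=B-d$. Mix an optimizer of $\mathrm{LP}_T(b)$, with weight $e^{-\kappa}$, with the all-passive measure. The result $\mu^\circ\in\mathcal M$ satisfies

$$y_h(\mu^\circ)\le e^{-\kappa}b,\qquad \sum_t\langle\mu^\circ,r^t\rangle\ge \mathrm{LP}_T(b)-\kappa HBT. \tag{6}$$

We measure congestion by $z_t$ and $Z$, and the effect of chance cuts by $\phi$:

$$z_t=\max_{n,h}\frac1{\rho^t_{n,h}}-1,\qquad Z=\mathbb E\sum_{t\le T}z_t,\qquad \phi=H\sqrt{\pi B/2}\;e^{-d^2/(2B)} .$$

Inner products with $\ell^t,\delta^t,Q^t,V^t$ run over all cells, with $V^t(c)=V^t_{n,h}(s)$.

**Regret decomposition.**

**Lemma 5.4.** *We have $\Delta_b(T)\le\kappa HBT+\mathit{Term}_1+\mathit{Term}_2+\mathit{Term}_3$, where*

$$\mathit{Term}_1=\mathbb E\sum_t\langle\mu^\circ,V^t-Q^t\rangle,\qquad \mathit{Term}_2=\mathbb E\sum_t\langle\mu^t-\mu^\circ,\delta^t\rangle,$$

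$$\mathit{Term}_3=\mathbb E\sum_t\Big[\langle\mu^t,r^t\rangle-R_t-\sum_h\lambda^t_h\big(y_h(\mu^t)-y_h(\mu^\circ)\big)\Big].$$

**Bounding $\mathit{Term}_1$.** This is the regret of exponential weights. The sparse prior $\pi^0$ makes it scale with $B$ instead of $N$.

**Lemma 5.5.** $\mathit{Term}_1\le HBL/\eta$.

**Bounding $\mathit{Term}_2$.** This is the error of the tables. Identity (5) telescopes with two different weights, one for the comparator and one for the learner.

**Lemma 5.6.** $\mathit{Term}_2\le2NSHU\,(2H+\gamma T+\gamma Z)$.

**Bounding $\mathit{Term}_3$.** This is the reward lost to retirement, less the excess price that $\mu^t$ pays over the comparator. The key fact is that the observed bottleneck has a large excess load, in expectation, whenever the system is congested. Let $G_t=y_{\hat h}(\mu^t)-b$ if the last cut of episode $t$ is at step $\hat h$, and let $G_t=0$ if there is no cut.

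**Lemma 5.7.** *If $\phi\le B/8$, then $\mathbb E[G_t|\mathcal F_t]\ge Bz_t/4-3\phi$.*

**Lemma 5.8.** *If $\phi\le B/8$, $\kappa\le\ln2$ and $T\ge2$, then $\mathit{Term}_3\le-HBZ+2HB+144H\phi T$.*

The negative multiple of $Z$ cancels the positive one in Lemma 5.6. We therefore never need to bound the demand in any particular episode.

## A Proofs in Sections 3 and 4

### A.1 Proof of Proposition 3.1

Give $B$ good arms reward $r_n=1/2$ and $B$ bad arms reward $r_n=0$. Starting from uniform weights, `UCMD-ARMAB` multiplies the weight of each pair $(n,a)$ by the exponential of its step size times an estimate $\hat r_n^t(a)$. It then takes a KL projection, which shifts the log-odds of activation of all arms by the same amount. Its index therefore activates the $B$ arms with the largest

$$D_n^t=\sum_{k<t}\big(\hat r_n^k(1)-\hat r_n^k(0)\big).$$

The estimate is $1$ for the action not taken. For the action taken, it is the true reward plus a confidence width, capped at $1$. For a fixed confidence level, these errors sum to at most $E=O(\sqrt{T\ln(BT)})$ per arm. If arm $n$ has been activated $T_n^t$ times before episode $t$, then

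$$\big|D_n^t-(t-1)+(2-r_n)T_n^t\big|\le E.$$

If the passive estimates are instead fixed at zero, replace $2-r_n$ by $1-r_n$.

Pair a good arm $n$ with a bad arm $m$. In any episode in which $n$ is active and $m$ is passive, $D_n^t\ge D_m^t$. Under either convention this gives $T_n^t\le2T_m^t+4E$. After the last such episode, or throughout if there is none, $m$ is active whenever $n$ is. Hence $T_n^{T+1}\le2T_m^{T+1}+4E+1$.

Summing over the pairs, at least $BT/3-o(T)$ of the $BT$ activations go to bad arms. Each loses $1/2$. ∎

### A.2 Proof of Lemma 4.1

**Virtual trajectories.** Condition on $\mathcal F_t$. Independently of the tickets, generate for each arm an independent *virtual* trajectory under $\pi^t$, with all requests granted. Let each arm follow its virtual trajectory for as long as it is live. This reproduces the law of the episode.

Let $\theta_h$ be the $B$-th smallest ticket among the virtual requesters at step $h$, with $\theta_h=\infty$ if there are fewer than $B$. By induction on $h$, the arms live when step $h$ is played are those with $u_n\le\min_{k\le h}\theta_k$. A cut occurs at $h$ exactly when $\theta_h$ is finite and $\theta_h\le\min_{k<h}\theta_k$. In particular, the last cut minimizes $\theta_h$.

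**The identity.** The condition $u_n\le\theta_k$ says that fewer than $B$ *other* arms with tickets below $u_n$ request at step $k$. So the event that $n$ is live is independent of its own virtual trajectory. The cell $c$ thus receives a target with probability $\rho^t_{n,h}\mu^t(c)$. Given that it does, the next state has law $P_n(\cdot|s,a)$. This proves (5).

**Stability of $\mu^t$.** Since $Q^{t+1}\in[0,U]$, each probability in (4) changes by a factor in $[e^{-\eta U},e^{\eta U}]$. The probability of any single-arm trajectory therefore changes by a factor in $[e^{-\kappa},e^{\kappa}]$. The same follows for $\mu^t(c)$, and for the probability $p^t_m(\mathbf a)$ that arm $m$ has virtual request pattern $\mathbf a\in\{0,1\}^H$.

**Stability of $\rho^t$.** Fix the two policies $\pi^t$ and $\pi^{t+1}$. Let $f_t(u)$ be the probability under $\pi^t$ that $n$ is live at step $h$, given $u_n=u$. Replace the pattern of each arm $m\ne n$ by zero if $u_m\ge u$. These thinned patterns are independent, and that of arm $m$ equals a given $\mathbf a\ne0$ with probability $u\,p_m^t(\mathbf a)$. Arm $n$ is live exactly when their sum is below $B$ in each of the first $h$ coordinates.

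We have $e^{-\kappa}u\,p_m^{t+1}(\mathbf a)\le u\,p_m^t(\mathbf a)$. So the thinned patterns for $(\pi^{t+1},e^{-\kappa}u)$ can be obtained from those for $(\pi^t,u)$ by independently setting some of them to zero. Hence $f_{t+1}(e^{-\kappa}u)\ge f_t(u)$, and

$$\rho^{t+1}_{n,h}\ge\int_0^{e^{-\kappa}}f_{t+1}(v)\,dv\ge e^{-\kappa}\int_0^1f_t(u)\,du=e^{-\kappa}\rho^t_{n,h}.$$

Exchanging the two policies gives the other inequality. ∎

## B Proofs in Section 5

### B.1 Proof of Lemma 5.4

Let $v^t=\sum_{n,s}\nu_n(s)V^t_{n,1}(s)$. For any $\mu\in\mathcal M$, the equations (1) make the values telescope over $h$, which gives

$$\langle\mu,\ell^t\rangle=v^t+\langle\mu,\delta^t\rangle+\langle\mu,Q^t-V^t\rangle .$$

The last term vanishes for $\mu=\mu^t$, by (4). Subtracting the identities for $\mu^t$ and $\mu^\circ$,

$$\langle\mu^t-\mu^\circ,\ell^t\rangle=\langle\mu^\circ,V^t-Q^t\rangle+\langle\mu^t-\mu^\circ,\delta^t\rangle .$$

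Both measures have total mass $NH$. So by (3), the left side equals

$$\langle\mu^\circ-\mu^t,r^t\rangle+\sum_h\lambda_h^t\big(y_h(\mu^t)-y_h(\mu^\circ)\big).$$

Solve for $\langle\mu^\circ,r^t\rangle$, subtract $R_t$, sum over $t$, take expectations and apply (6). ∎

### B.2 Proof of Lemma 5.5

Fix $(n,h,s)$ and omit it from the notation. Let $\Phi_t=\sum_a\pi^0(a)\exp(-\eta\sum_{k\le t}Q^k(a))$, so that $\Phi_0=1$. Jensen's inequality gives

$$\Phi_{t-1}/\Phi_t=\sum_a\pi^t(a)e^{\eta Q^t(a)}\ge e^{\eta V^t}.$$

Hence, for each action $a$,

$$\eta\sum_tV^t\le-\ln\Phi_T\le\eta\sum_tQ^t(a)+\ln\frac1{\pi^0(a)} .$$

Weight this by $\mu^\circ(c)$ and sum over cells. Active cells have total weight at most $HB$, and $\ln(1/\pi^0(1))=\ln(2N/B)$. Passive cells have total weight at most $HN$, and $\ln(1/\pi^0(0))\le B/N$. The two contributions add up to at most $HBL$. ∎

### B.3 Proof of Lemma 5.6

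**The comparator.** Fix a cell with $\mu^\circ(c)>0$, and put $q_t=\rho^t_{n,h}\mu^t(c)$. The policies have full support, so $q_1>0$. By Lemma 4.1, $q_{t+1}\ge e^{-\gamma}q_t$. Using (5), $Q^t\ge0$ and $Q^1=0$,

$$\mathbb E\sum_t\delta^t(c)=\mathbb E\sum_t\frac{e^\gamma Q^{t+1}(c)-Q^t(c)}{q_t}\ge\mathbb E\sum_t\Big(\frac{Q^{t+1}(c)}{q_{t+1}}-\frac{Q^t(c)}{q_t}\Big)\ge0 .$$

**The learner.** Fix any cell. Put $w_t=1/\rho^t_{n,h}$ and $X_t=e^\gamma Q^{t+1}(c)\in[0,U]$, with $X_0=0$. By (5), $\mathbb E\sum_t\mu^t(c)\delta^t(c)$ is the expectation of

$$\sum_{t\le T}w_t\big(X_t-e^{-\gamma}X_{t-1}\big)=\sum_{t<T}\big(w_t-e^{-\gamma}w_{t+1}\big)X_t+w_TX_T .$$

The coefficients on the right are nonnegative by Lemma 4.1. Replacing each $X_t$ by $U$ bounds the sum by

$$U\Big(w_1+(1-e^{-\gamma})\sum_{t=2}^Tw_t\Big)\le U\Big(w_1+\gamma\sum_{t\le T}(1+z_t)\Big).$$

In the first episode, the expected number of virtual requests per step is $B/2$. By Markov's inequality and a union bound, an arm with ticket $u$ retires with probability at most $Hu/2$. Integrating over $u\le1/H$ gives $\rho^1_{n,h}\ge1/(2H)$, so $w_1\le2H$. Summing over the $2NSH$ cells completes the proof. ∎

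### B.4 Proof of Lemma 5.7

Condition on $\mathcal F_t$, write $y_h=y_h(\mu^t)$, and use the variables $\theta_h$ of Appendix A.2. Define

$$\tau=\min\{1,\theta_1,\dots,\theta_H\},\qquad \xi=\max_{h:\,\theta_h<\infty}(b-y_h\theta_h)_+\in[0,b],$$

with $\xi=0$ if there is no cut.

**Step 1: $\mathbb E\xi\le\phi$.** The Chernoff bound says that a sum of independent Bernoulli variables with mean at most $B-x$ reaches $B$ with probability at most $e^{-x^2/(2B)}$.

Let $0<x\le b$ and $y_h>0$. If $\theta_h<\infty$ and $y_h\theta_h\le b-x$, then at least $B$ virtual requesters at step $h$ have tickets at most $u=\min\{1,(b-x)/y_h\}$. The number of such requesters has mean $uy_h\le B-(d+x)$. Steps with $y_h=0$ have no cut. A union bound therefore gives

$$\mathbb E\xi\le H\int_0^\infty e^{-(d+x)^2/(2B)}\,dx\le\phi .$$

**Step 2: $\mathbb E\tau\le1/(1+z_t)$.** Let $\tau^{-n}\ge\tau$ be defined like $\tau$, but without arm $n$. It is independent of $u_n$, and arm $n$ never retires if $u_n<\tau^{-n}$. So $\rho^t_{n,h}\ge\mathbb E\tau^{-n}\ge\mathbb E\tau$ for all $n$ and $h$.

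**Step 3.** Put $m=b+(G_t)_+$. We claim that

$$m\tau\ge b-\xi,\qquad G_t\ge m-b-\xi. \tag{7}$$

If there is no cut, then $m=b$, $\tau=1$ and $G_t=0$, so both hold. Otherwise $\tau=\theta_{\hat h}\le1$ and $m\ge y_{\hat h}$. Then $m\tau\ge y_{\hat h}\theta_{\hat h}\ge b-\xi$, and the negative part of $G_t$ is $(b-y_{\hat h})_+\le\xi$. This proves (7).

By Cauchy–Schwarz, and since $\sqrt v\ge v$ on $[0,1]$,

$$\mathbb E m\cdot\mathbb E\tau\ge\big(\mathbb E\sqrt{b-\xi}\big)^2\ge b\,(1-\mathbb E\xi/b)^2\ge b-2\phi .$$

Here $b-2\phi\ge B/4$. Step 2 gives $\mathbb Em\ge(b-2\phi)(1+z_t)$, and (7) gives

$$\mathbb EG_t\ge(b-2\phi)z_t-3\phi\ge Bz_t/4-3\phi .\qquad∎$$

### B.5 Proof of Lemma 5.8

By the independence shown in Appendix A.2,

$$R_t=\sum_{n,h,s}\rho^t_{n,h}\,\mu^t_n(s,1;h)\,r^t_n(s)\ge\frac{\langle\mu^t,r^t\rangle}{1+z_t}.$$

Since $R_t\le HB$, we get $\langle\mu^t,r^t\rangle-R_t\le HBz_t$.

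For $t<T$, Lemma 4.1 and (6) give, on every sample path,

$$\sum_h\lambda_h^{t+1}\big(y_h(\mu^{t+1})-y_h(\mu^\circ)\big)\ge\Lambda e^{-\kappa}G_t .$$

By Lemma 5.7 and $e^{-\kappa}\in[1/2,1]$, the right side has conditional expectation at least $6HBz_t-144H\phi$.

Lemma 4.1 also gives $z_T\le2z_{T-1}+1$, so $3\,\mathbb E\sum_{t<T}z_t\ge Z-1$. As $\lambda^1=0$, we conclude that

$$\mathit{Term}_3\le HBZ-2HB(Z-1)+144H\phi T .\qquad∎$$

### B.6 Proof of Theorem 5.1 and Corollary 5.2

Let $W=H^{7/2}\sqrt{BNSTL}$. Since $144\sqrt{\pi/2}<200$, it suffices to show that $\Delta_b(T)\le200W+144H\phi T$. We always have $\Delta_b(T)\le HBT$, so we may assume that $98W\le HBT$ and $\phi\le B/8$.

The parameters were chosen so that

$$HBL/\eta=98W=2NSHU\gamma T .$$

The assumption $98W\le HBT$ then has two consequences.

- It gives $2NSHU\gamma\le HB$. In particular $\kappa\le1/196$.
- It gives $W\ge98W^2/(HBT)=98H^6NSL$. Hence $T\ge2$, and $4NSH^2U+2HB\le2W$ because $L\ge\ln(2e)$.

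Lemmas 5.4–5.8 now apply, and the total coefficient of $Z$ is $2NSHU\gamma-HB\le0$. Also $\kappa HBT\le\kappa NSH^3T=W/2$. Therefore

$$\Delta_b(T)\le W/2+98W+98W+2W+144H\phi T ,$$

which proves the theorem.

For the corollary, take $d=\sqrt{2B\ln H}$. If $d\le B/2$, combine the theorem with (2). Otherwise $\Delta_B(T)\le HBT\le2HdT$, which is also within the bound. For the last claim, take $d=\sqrt{B\ln T}$. ∎

### B.7 Proof of Theorem 5.3

**(a)** We use the standard reduction to many two-point tests. Let $K=\lfloor S/2\rfloor-1\ge S/5$, $J=NK$ and $p=B/(2J)$.

Each arm has states *off*, *safe*, and $i,i'$ for $i\in[K]$. It starts in each $i$ with probability $p$, and otherwise in *off*. From $i$ it moves to $i'$ if active and to *safe* if passive. All other states are absorbing.

The reward is $1/2$ in *safe* and zero in *off* and $i$. Draw independent uniform signs $\sigma_{n,i}$. Given the signs, let the rewards $r^t_n(i')$ be independent Bernoulli variables with means $1/2+\sigma_{n,i}\epsilon$, where $\epsilon=\frac14\sqrt{J/(BT)}\le\frac14$.

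Consider the comparator that sends $i$ to $i'$ exactly when $\sigma_{n,i}=1$, and afterwards activates every arm that is not *off*. Its load is at most $B/2$. Relative to it, the learner gains nothing in expectation on an arm whose first move is the same. It loses at least $(H-1)\epsilon$ in expectation whenever an arm starting in some $i$ makes the other move.

The learner can observe $r^t_n(i')$ only if arm $n$ starts in $i$. Flipping $\sigma_{n,i}$ therefore changes the law of the history by a KL divergence of at most $16\epsilon^2pT=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. So in each episode, arm $n$ starts in $i$ and makes the wrong move with probability at least $p/4$, averaged over the signs.

The average of $\Delta_{B/2}(T)$ over the random rewards is thus at least

$$T\cdot J\cdot\frac p4\,(H-1)\,\epsilon=\frac{H-1}{32}\sqrt{BJT}\ge\frac{H\sqrt{BNST}}{150}.$$

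Some fixed reward sequence attains this value, and $\Delta_b(T)$ is nondecreasing in $b$.

**(b)** Use the states *needy*, *idle* and *dead*. Exactly $2B$ arms start alive. At each step, every living arm is needy or idle independently with equal probability. A needy arm earns $1$ if active and dies if passive. There are no other rewards, and dead arms stay dead. Activating all needy arms has load $B$, so $\mathrm{LP}_T(B)=HBT$.

Fix an episode of any learner, and let $M_h$ be the number of living arms at step $h$. It is nonincreasing, and the expected reward at step $h$ is at most $\mathbb EM_h/2$. Put

$$j=\big\lfloor\sqrt{B\ln H}/16\big\rfloor,\qquad m=2B-2j .$$

Our assumptions give $\sqrt{B\ln H}/32\le j\le B/16$. If at least $B+2j$ arms are needy at step $h$, then at least $2j$ die, so $M_{h+1}\le m$.

For even $m$ and integers $0\le k\le m/8$, we have

$$\Pr\big(\mathrm{Bin}(m,\tfrac12)\ge m/2+k\big)\ge\tfrac1{15}e^{-16k^2/m}$$

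(Matoušek and Vondrák, 2008, Proposition 7.3.2). Apply this with $k=3j$, noting that $m\ge15B/8$. As long as $M_h>m$, each step produces at least $B+2j$ needy arms with conditional probability at least $H^{-0.3}/15$.

For $H\ge100$ we have $\lfloor H/2\rfloor H^{-0.3}/15\ge\ln2$. So with probability at least $1/2$, $M_h\le m$ for all $h>\lfloor H/2\rfloor$. Each of these steps earns at most $B-j/2$ in expectation. The loss per episode is therefore at least $Hj/4\ge H\sqrt{B\ln H}/128$. ∎
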